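\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Exact preconditioning of the projection onto polyhedral cones by lifting to nearly orthogonal simplicial cones
\thanks{{\it Mathematics Subject Classification.} Primary 90C33; Secondary 90C20, 65F08. {\it Key words and phrases.} Metric projection, simplicial cone, semi-smooth Newton method, preconditioning.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
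\maketitle

\begin{abstract}
The semi-smooth Newton method for projecting onto a simplicial cone $K=A\R^m_+$ converges globally if $A^\top A$ is close to the identity, and it may cycle otherwise. It is shown that this hypothesis can always be enforced, with no error, by raising the dimension. For every real nonsingular $A$ and every small $b>0$ there are a simplicial cone $\hat K=\hat A\R^N_+$ with $\|\hat A^\top\hat A-I\|<b$ and matrices $C,E$ such that $P_K(z)=CP_{\hat K}(Ez)$ for all $z$. The dimension $N$ is polynomial in $m$, in $\log(1/b)$ and in the logarithm of the condition number of $A$. The result extends to all polyhedral cones. On $\hat K$ the unmodified Newton method finds the exact projection in at most $N+1$ steps from any starting point. For rational simplicial cones the lifting is computed in deterministic polynomial time. In contrast, a lifting to an isotone projection cone may need exponential dimension.
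\end{abstract}

\section{Introduction}

Projecting a point onto a polyhedral cone is the same task as solving a nonnegative least squares problem. It is a basic step in order restricted regression, complementarity problems and convex quadratic programming (see e.g. \cite{CPS,ENN,NN}). For a simplicial cone $K=A\R^m_+$, Ferreira and N\'emeth \cite{FN} obtained the projection from a piecewise linear equation. They proved that a semi-smooth Newton method solves this equation from any starting point if $\|A^\top A-I\|<1/3$, that is, if $K$ is close to a rotated orthant, and they asked whether the technique reaches more general cones. The constant was raised to $1/2$ in \cite{BFN}, and conditions of the same type were obtained for other cones in \cite{ABH2}. Some hypothesis is needed, because the iteration can cycle \cite{ABH1,CHR}. The usual remedies change the method. They add auxiliary index sets \cite{CHR} or line searches \cite{DFL}, or they use a fixed point iteration whose rate deteriorates with the condition number \cite{Picard}. For a linear system one would keep the method and precondition the problem. For a projection, however, linear changes of the input and the output in $\R^m$ cannot even alter the angles between the edges of the cone (Proposition~\ref{pr:same}).

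In this paper we show that exact preconditioning becomes possible once the dimension may grow. For every polyhedral cone $K\subset\R^m$, with arbitrary real generators, and every $b\in(0,1/3]$, we construct a simplicial cone $\hat K=\hat A\R^N_+$ and matrices $C,E$ such that
\[
\|\hat A^\top\hat A-I\|<b,\qquad P_K(z)=C\,P_{\hat K}(Ez)\quad\text{for all } z\in\R^m .
\]
The dimension $N$ is polynomial in $m$, the number of generators, $\log(1/b)$ and the \emph{logarithm} of a condition number (Theorem~\ref{th:lift}). Thus the case treated in \cite{FN} contains the general one, and the method of \cite{FN}, applied without change to $\hat K$, projects onto $K$ in polynomially many steps (Theorem~\ref{th:newton}). The isotone projection cones, another class with a finite projection method \cite{NN}, do not have this universal property (Proposition~\ref{pr:iso}). Our result is structural and concerns exact arithmetic. The construction uses a known polynomial algorithm for rational quadratic programs, and it is not proposed as a practical solver.

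Hempel, Goulart and Lygeros \cite{HGL} recover a piecewise linear map from a parametric quadratic program, starting from the list of its pieces; the projection onto a simplicial cone has $2^m$ of them. Closest in method is the recent conversion of Boolean circuits into exact polynomial size networks of linear maps and maxima, for functions whose pieces have integer coefficients of polynomial length (see \cite{VEF} and the work discussed there). We also evaluate Boolean circuits inside a continuous map. That conversion does not cover $P_K$, whose pieces are real matrices with the principal minors of $A^\top A$ as denominators. Here all these divisions are performed by fixed nonsmooth equations with very small matrices (Lemma~\ref{le:sub}), and the whole construction is then merged into one well conditioned projection (Proposition~\ref{pr:cone}). We borrow the quadratic formulation of complementarity problems \cite{CPS}, the rescaling of triangular systems \cite{EG}, iterative refinement \cite{Wil}, Tardos' idea of fixing large variables \cite{Tar}, digit extraction \cite{BMM}, and the removal of randomness by a majority vote \cite{Adl,Juk}.

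\section{Preliminaries}

We write $\lng\cdot,\cdot\rng$ for the canonical scalar product, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm and $e_i$ for the coordinate vectors. The vectors $x^+=\max\{x,0\}$ and $x^-=x^+-x$ are defined componentwise, and logarithms have base $2$. For a matrix $M$, let $\nu(M)$ be the largest sum of absolute values along a row or a column. This norm is submultiplicative, and
\[
\nu(M^\top)=\nu(M),\qquad \|M\|\le\nu(M),\qquad \|Mx\|_\infty\le\nu(M)\|x\|_\infty .
\]

Let $A$ be a nonzero real $m\times n$ matrix with columns $a_1,\dots,a_n$. The \emph{polyhedral cone} $K=A\R^n_+$ is called \emph{simplicial} if $A$ is square and nonsingular. Its polar is $K^\circ=\{x: A^\top x\le0\}$, and $P_K(z)$ is the point of $K$ nearest to $z$. For $S\subset\{1,\dots,n\}$, let $L_S$ be the span of $\{a_i:i\in S\}$ and $\Pi_S$ the orthogonal projector onto $L_S$. Call $S$ \emph{independent} if the columns $a_i$, $i\in S$, are linearly independent. Define
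\[
\chi(A):=\|A\|\max\left\{\|\lambda\|/\|A\lambda\| ~:~ \lambda\neq0 \text{ has independent support}\right\}.
\]
For nonsingular $A$ this is the condition number $\|A\|\|A^{-1}\|$. If $A$ is integral, the Gram determinant of independent columns is at least $1$, whence $\chi(A)\le\|A\|^m$. So for rational $A$ the number $\log\chi(A)$ has an explicit bound polynomial in the encoding length.

We use Moreau's theorem \cite{Mor} in the following form.

\begin{theorem}[Moreau's decomposition theorem]\label{th:mor}
Let $K$ be a closed convex cone and $z=p+r$. Then $p=P_K(z)$ if and only if $p\in K$, $r\in K^\circ$ and $\lng p,r\rng=0$. In this case $r=P_{K^\circ}(z)$.
\end{theorem}

The next lemma is proved in \cite[Lemmas 3--5]{FN}.

\begin{lemma}\label{le:fn}
Let $A$ be nonsingular and $z\in\R^m$. The equation
\begin{equation}\label{eq:ne}
(A^\top A-I)x^++x=A^\top z
\end{equation}
has a unique solution $u$, and $P_K(z)=Au^+$, $A^\top(P_K(z)-z)=u^-$. The semi-smooth Newton sequence
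\begin{equation}\label{eq:newton}
\left((A^\top A-I)D_k+I\right)x^{(k+1)}=A^\top z,\qquad D_k=\diag\left(\sgn\big((x^{(k)})^+\big)\right),
\end{equation}
is well defined for every $x^{(0)}$.
\end{lemma}

We also need three standard facts.

\begin{lemma}\label{le:facts}
\begin{enumerate}
\item[(i)] An exact rational minimizer of a rational convex quadratic function on a nonempty rational polytope can be found in polynomial time \cite{KTK}.
\item[(ii)] The action of a polynomial time algorithm on inputs of a given length is computed by a circuit of AND and NOT gates, which can be constructed in time polynomial in that length \cite[Chapter 6]{AB}.
\item[(iii)] The signs, in $\{-1,0,1\}$, of $M$ linear forms on $\R^m$ show at most $(2M+1)^m$ patterns.
\end{enumerate}
\end{lemma}

Item (iii) follows by induction. A new hyperplane splits only the cells that it meets, each into at most three, and $(2M-1)^m+2(2M-1)^{m-1}\le(2M+1)^m$.

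We will solve the following problem for $f=P_K$.

\begin{problem}[lifting to a nearly orthogonal cone]\label{prob}
Given $f:\R^m\to\R^d$ and $b\in(0,1/3]$, find an $N\times N$ matrix $\hat A$ and matrices $C,E$ such that, with $\hat K=\hat A\R^N_+$,
\[
\nu(\hat A^\top\hat A-I)<b,\qquad f(z)=CP_{\hat K}(Ez)\quad\text{for all } z\in\R^m .
\]
\end{problem}

A solution is called a \emph{$b$-lifting of $f$ of dimension $N$}. It satisfies $\|\hat A^\top\hat A-I\|<1/3$, the hypothesis of \cite{FN}. The matrices $\hat A^\top\hat A$, $\hat A^\top E$ and $C\hat A$ are called its \emph{data}. By Lemma~\ref{le:fn}, they are all that is needed to run the Newton method and to read off $f(z)$.

\section{Liftings of cascades of nonsmooth equations}

Fix $b\in(0,1/3]$ and put $\delta=b/9$. A \emph{cascade} with input $z$ is a finite list of vector equations
\begin{equation}\label{eq:casc}
u^{(j)}=W_j\,(u^{(j)})^++\ell_j\left(z,(u^{(1)})^+,\dots,(u^{(j-1)})^+\right),\qquad \nu(W_j)\le\delta,
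\end{equation}
where the $\ell_j$ are arbitrary linear maps, together with an output which is a linear function of $z$ and of the vectors $(u^{(j)})^+$. Its \emph{size} is the total number of scalar unknowns. By the contraction principle, each equation in turn has a unique solution. In particular, the input zero gives the output zero.

A cascade may be fed with linear functions of the inputs and outputs of earlier cascades. The result is again a cascade, and the sizes add. With $W_j=0$ we obtain the functions $t^+$, $|t|$, $\max\{s,t\}=s+(t-s)^+$ and $\min\{s,t\}$, each with size one.

The matrices of a cascade are not symmetric, and the maps $\ell_j$ may be very large. The next proposition shows that a cascade is nevertheless a single projection onto a nearly orthogonal cone.

\begin{proposition}\label{pr:cone}
If $f:\R^m\to\R^d$ is computed by a cascade of size $s$, then $f$ has a $b$-lifting of dimension $2(s+m)$.
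\end{proposition}
\begin{proof}
Add the equation $u^{(0)}=z$ to the list. The list becomes one equation in which the matrix acting on the positive parts is block lower triangular, with diagonal blocks $0,W_1,W_2,\dots$. Take $\epsilon^ju^{(j)}$ as new unknowns, where $\epsilon>0$. Positive factors commute with positive parts, so the block $(j,j')$ is multiplied by $\epsilon^{j-j'}$. For small $\epsilon$ we obtain an equation
\[
u=Wu^++Gz,\qquad \nu(W)\le2\delta,\qquad u\in\R^{s+m},
\]
and $f(z)$ is a linear function of $(u^+,u^-)$. For $v,w\in\R^{s+m}_+$ put $t=Wv+Gz$ and
\[
\Phi(v,w)=\|v-w-t\|^2+2\lng v,w\rng\ge0 .
\]
By Theorem~\ref{th:mor} for the orthant, $\Phi(v,w)=0$ if and only if $v=t^+$ and $w=t^-$. In that case $t=Wt^++Gz$, so $t=u$. Hence $(u^+,u^-)$ is the unique minimizer of $\Phi$ on the orthant. Expanding, with $x=(v,w)$, we get $\Phi=\lng x,\hat Bx\rng-2\lng x,Hz\rng+\|Gz\|^2$, where
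\[
\hat B=\begin{bmatrix}(I-W)^\top(I-W)&W^\top\\ W&I\end{bmatrix},\qquad
H=\begin{bmatrix}(I-W)^\top G\\-G\end{bmatrix}.
\]
We have $\nu(\hat B-I)\le3\nu(W)+\nu(W)^2\le8\delta<b$. Thus $\hat B=\hat A^\top\hat A$ for a nonsingular $\hat A$. With $E=(\hat A^\top)^{-1}H$, the function $\Phi$ differs from $\|\hat Ax-Ez\|^2$ by a term independent of $x$. Therefore $(u^+,u^-)=\hat A^{-1}P_{\hat K}(Ez)$, and the result follows.
\end{proof}

We say that a bit $\beta\in\{0,1\}$ is \emph{stored at scale} $\sigma>0$ if the numbers $\sigma$ and $\sigma\beta$ are available to the cascade.

\begin{remark}\label{re:bits}
The numbers $\sigma-\sigma\beta$ and $\min\{\sigma\beta,\sigma\beta'\}$ store the negation and the conjunction. So, by Lemma~\ref{le:facts}(ii), a cascade of polynomial size can apply any polynomial time algorithm to bits stored at a common scale. A stored bit can also multiply a real number, since
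\begin{equation}\label{eq:switch}
\beta t=(t+2\sigma\beta-\sigma)^+-\sigma\beta\qquad\text{whenever } |t|\le\sigma .
\end{equation}
\end{remark}

\section{Projection onto a polyhedral cone by a cascade}

In this section $K=A\R^n_+$. Dividing $A$ by the sum of the absolute values of its entries does not change $K$. Thus, for any integer $\chi\ge2mn\chi(A)$, we may assume that
\begin{equation}\label{eq:chi}
\|A\|\le1,\qquad \|\lambda\|\le\chi\|A\lambda\|\quad\text{for all $\lambda$ with independent support}.
\end{equation}
\emph{Polynomial} will mean bounded by a fixed polynomial in $m$, $n$, $\log\chi$ and $\log(1/\delta)$.

The first lemma shows that one small cascade applies all the projectors $\Pi_X$ exactly, although their entries need not be rational.

\begin{lemma}\label{le:sub}
There is a cascade of polynomial size with the following property. If its input is a vector $y\in\R^m$ and the indicator of a set $X\subset\{1,\dots,n\}$ stored at a scale $\sigma\ge\chi\|y\|$, then its output is $\Pi_Xy$.
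\end{lemma}
\begin{proof}
Let $l=\lceil\log(4n\chi^2)\rceil$ and let $k\ge l$ be the least integer with
\begin{equation}\label{eq:k}
8n^2k\,2^{l-k}\le\delta .
\end{equation}
Then $k=O(l+\log(1/\delta))$. Put $B=A^\top A$. Round its entries towards zero to multiples of $2^{-k}$, call the result $\tilde B$, and put $\Delta=B-\tilde B$. Thus $\|\Delta\|\le n2^{-k}\le1/(4\chi^2)$.

By \eqref{eq:chi}, the least eigenvalue of a principal submatrix $B_{SS}$ is at least $1/\chi^2$ if $S$ is independent, and it is zero otherwise. Hence $S$ is independent if and only if $\tilde B_{SS}-I/(2\chi^2)$ is positive definite. So a maximal independent set $S\subset X$ can be found greedily from $X$ and $\tilde B$ in polynomial time. Let $D$ be the diagonal matrix of the indicator of $S$. Let $R$ be obtained by rounding $(\tilde B_{SS})^{-1}$ towards zero to multiples of $2^{-k}$ and padding with zeros to order $n$, and put
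\[
T=D-R\tilde BD .
\]
The entries of $R$ are at most $2\chi^2$ in absolute value. The matrix $T$ vanishes outside $S\times S$, and $T_{SS}=((\tilde B_{SS})^{-1}-R_{SS})\tilde B_{SS}$ has entries at most $n2^{-k}$ in absolute value. Therefore every entry of $2^kR$ and of $2^{2k}T$ is an integer of the form
\begin{equation}\label{eq:digits}
\sum_{j=0}^{k+l-1}2^j(\beta_j-\beta_j'),\qquad \beta_j,\beta_j'\in\{0,1\}.
\end{equation}
These bits are computed in polynomial time from $X$ and the fixed matrix $\tilde B$. By Remark~\ref{re:bits}, a cascade of polynomial size stores them at scale $\sigma$. Put $q=A^\top y$. Since $\|q\|_\infty\le\sigma$, the cascade can also compute $Rq$, by \eqref{eq:switch}.

Let $x$ be the vector supported in $S$ with $Ax=\Pi_Xy$. Then $\|x\|\le\chi\|y\|\le\sigma$. The normal equations $D(Bx-q)=0$ and $R=RD$ give $RBx=Rq$, and hence
\[
x=Rq+Tx-R\Delta x .
\]
Insert \eqref{eq:digits} into the last two terms. We obtain
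\begin{equation}\label{eq:fix}
x=Rq+\sum_{\alpha}\beta_\alpha\lng h_\alpha,x\rng e_{i(\alpha)},
\end{equation}
where $\alpha$ runs over the $4n^2(k+l)\le8n^2k$ bits. Each $h_\alpha$ is either $\pm2^{j-2k}$ times a coordinate vector or $\pm2^{j-k}$ times a row of $\Delta$, with $j<k+l$. So $h_\alpha$ and $i(\alpha)$ do not depend on the input, and $\|h_\alpha\|_\infty\le2^{l-k}$. Append to the cascade the equation
\begin{equation}\label{eq:loop}
u_\alpha=\lng h_\alpha,x(u)\rng+2\sigma\beta_\alpha-\sigma,\qquad
x(u):=Rq+\sum_{\alpha'}\left(u_{\alpha'}^+-\sigma\beta_{\alpha'}\right)e_{i(\alpha')} .
\end{equation}
The matrix acting on $u^+$ has order at most $8n^2k$, and its entries are components of the vectors $h_\alpha$. By \eqref{eq:k}, the equation has the form \eqref{eq:casc}.

Now put $u_\alpha=\lng h_\alpha,x\rng+2\sigma\beta_\alpha-\sigma$. As $|\lng h_\alpha,x\rng|\le\|x\|\le\sigma$, relations \eqref{eq:switch} and \eqref{eq:fix} give $x(u)=x$. So this $u$ is the unique solution of \eqref{eq:loop}, and the output $Ax(u)$ equals $\Pi_Xy$.
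\end{proof}

It remains to find the right subspace. An approximation of $z$ of fixed precision cannot reveal it, since $z$ may be arbitrarily close to the boundary of a piece of $P_K$. We will therefore remove the part of $z$ that is already understood and approximate what is left.

A \emph{state} is a partition $(F,J,Z)$ of $\{1,\dots,n\}$ into three possibly empty sets. Its \emph{remainder} at $z$ is
\[
y=(\Pi_{F\cup J}-\Pi_F)z .
\]
Put $s=A^\top(P_K(z)-z)\ge0$. The state is \emph{valid} for $z$ if $s_i=0$ for $i\in F$ and $s_i>0$ for $i\in Z$. For given $z$, a valid state is determined by $J$.

\begin{lemma}\label{le:red}
Let $(F,J,Z)$ be valid for $z$, with remainder $y$. Put $p=P_K(z)-\Pi_Fz$, $r=y-p$ and $K'=\{A\lambda:\lambda_J\ge0,\ \lambda_Z=0\}$. Then
\[
p=P_{K'}(y),\qquad r\in L_{F\cup J},\qquad \lng a_i,r\rng=-s_i\quad(i\in F\cup J).
\]
In particular, if $y=0$, then $P_K(z)=\Pi_Fz$.
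\end{lemma}
\begin{proof}
Write $P_K(z)=A\mu$ with $\mu\ge0$. Theorem~\ref{th:mor} gives $\lng\mu,s\rng=0$, so $\mu_Z=0$. Hence $p=A\lambda$ with $\lambda_J=\mu_J$ and $\lambda_Z=0$. This shows that $p\in K'$ and $r\in L_{F\cup J}$. Since $r=\Pi_{F\cup J}z-P_K(z)$, we have $\lng a_i,r\rng=-s_i$ for $i\in F\cup J$. As $s_F=0$, it follows that $r$ lies in the polar of $K'$ and that $\lng p,r\rng=-\lng\mu_J,s_J\rng=0$. Now apply Theorem~\ref{th:mor}.
\end{proof}

The next lemma improves a valid state, using only an approximate direction of its remainder. Put
\[
\eta=\frac1{16n^2\chi},\qquad \varepsilon=\frac{\eta}{6\chi},\qquad \zeta=\frac{\varepsilon^2}{8m},\qquad \gamma=\frac{\zeta}{2mn\chi},
\]
and fix a rational matrix $\tilde A$ of polynomial encoding length with $\|\tilde A-A\|\le\gamma$.

\begin{lemma}\label{le:sel}
There is a polynomial time algorithm which, from $\tilde A$, $\chi$, a state $(F,J,Z)$ and a rational vector $\xi$, computes a state $(F',J',Z')$ with $F\subset F'$, $Z\subset Z'$ and the following property. Suppose that $(F,J,Z)$ is valid for $z$, that its remainder $y$ is nonzero and that $\big\|\xi-y/\|y\|_\infty\big\|\le\gamma$. Then $(F',J',Z')$ is valid for $z$ and $J'\ne J$. If moreover $A$ is nonsingular, then $J'=\{i\in J:|u_i|\le t\}$ for some $t>0$, where $u$ solves \eqref{eq:ne}.
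\end{lemma}
\begin{proof}
Using Lemma~\ref{le:facts}(i), the algorithm finds a minimizer $\tilde\lambda$ of $\|\tilde A\lambda-\xi\|^2$ on the box
\[
\Omega=\{\lambda:\lambda_J\ge0,\ \lambda_Z=0,\ \|\lambda\|_\infty\le m\chi\}.
\]
It computes $\tilde s=\tilde A^\top(\tilde A\tilde\lambda-\xi)$ and $\tilde v=\tilde\lambda-\tilde s$. It chooses $t\in\{3\eta,6\eta,\dots,3(n+1)\eta\}$ such that $[t-\eta,t+\eta]$ contains none of the numbers $|\tilde v_i|$, which is possible because these $n+1$ intervals are disjoint. Finally it moves $i\in J$ to $F$ if $\tilde v_i>t$, and to $Z$ if $\tilde v_i<-t$.

For the analysis, rescale $z$ so that $\|y\|_\infty=1$, and take $p,r$ from Lemma~\ref{le:red}. Then $\|p\|,\|r\|\le\|y\|\le m$. By Carath\'eodory's theorem, $p=A\lambda^*$ for some $\lambda^*$ with independent support, $\lambda^*_J\ge0$ and $\lambda^*_Z=0$. By \eqref{eq:chi}, $\lambda^*\in\Omega$. For all $\lambda\in\Omega$,
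\[
\|(\tilde A\lambda-\xi)-(A\lambda-y)\|\le\gamma(\|\lambda\|+1)\le\zeta .
\]
Comparing $\tilde\lambda$ with $\lambda^*$ gives $\|A\tilde\lambda-y\|\le\|r\|+2\zeta$. Since $\lng A\tilde\lambda-p,r\rng\le0$, we conclude that
\[
\|A\tilde\lambda-p\|^2\le\|A\tilde\lambda-y\|^2-\|r\|^2\le4\zeta(\|r\|+\zeta)\le\varepsilon^2 .
\]
For $i\in J$ we have $s_i=\lng a_i,p-y\rng$, and therefore
\begin{equation}\label{eq:s}
|\tilde s_i-s_i|\le2(\zeta+\varepsilon)+\gamma m\le5\varepsilon .
\end{equation}

Next we find an exact representation of $p$ near $\tilde\lambda$. Put $d=\lambda^*-\tilde\lambda$ and consider the polyhedron of all $d'$ such that $Ad'=Ad$ and each $d'_i$ is zero or has the sign of $d_i$. It contains no line, and its vertices have independent supports. So $d=d'+d''$, where $d'$ is a convex combination of vertices and $d''$ is a recession direction. By \eqref{eq:chi}, $\|d'\|\le\chi\|Ad\|\le\chi\varepsilon$. Both summands satisfy the sign conditions, so $d_i'$ lies between $0$ and $d_i$. Hence $\lambda:=\tilde\lambda+d'$ belongs to $\Omega$, and $A\lambda=p$. Putting $v=\lambda-s$ and using \eqref{eq:s}, we obtain
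\[
|\tilde v_i-v_i|\le\chi\varepsilon+5\varepsilon\le\eta\qquad(i\in J).
\]
By the choice of $t$, the algorithm moves $i\in J$ to $F$ exactly when $v_i>t$, and to $Z$ exactly when $v_i<-t$. From $\lng\lambda_J,s_J\rng=-\lng p,r\rng=0$ we get $\lambda_J=v_J^+$ and $s_J=v_J^-$. So the new state is valid.

To see that some index moves, write $r=A\mu$ with $\mu$ of independent support in $F\cup J$. Then $\|r\|^2=-\lng\mu_J,s_J\rng\le\chi\|r\|\|s_J\|$. As $y$ is orthogonal to $L_F$,
\[
1\le\|y\|\le\Big\|y-\sum_{i\in F}\lambda_ia_i\Big\|\le\|\lambda_J\|+\chi\|s_J\|\le2n\chi\|v_J\|_\infty .
\]
Thus $\|v_J\|_\infty\ge8n\eta>t$. Finally, if $A$ is nonsingular, then $A\lambda=Au^+-\Pi_Fz$ and $s=u^-$ by Lemma~\ref{le:fn}, so $v_J=u_J$.
\end{proof}

A continuous map cannot produce the digits of $\xi$ for every $y$. It can do so away from the jumps of a shifted rounding. Let $g=\lceil\log(m/\gamma)\rceil$ and let $Q\ge2$ be an integer. Call a \emph{shift} $\theta\in\{0,\dots,Q-1\}$ \emph{bad} for $y\neq0$ if
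\begin{equation}\label{eq:bad}
\left\lfloor 2^gQ\,y_i/\|y\|_\infty\right\rfloor+\theta\equiv-1\pmod Q\qquad\text{for some } i .
\end{equation}
At most $m$ shifts are bad for a given $y$.

\begin{lemma}\label{le:read}
For each shift $\theta$ there is a cascade of size $O(mg)$ with input $y$ and the following property. If $\rho=\|y\|_\infty>0$ and $\theta$ is not bad for $y$, then it stores at scale $\rho$ the binary digits of integers $k_1,\dots,k_m$ such that the vector $\xi$ with $\xi_i=2^{-g}k_i-1$ satisfies $\|\xi-y/\rho\|\le\gamma$.
\end{lemma}
\begin{proof}
First compute $\rho$. Put $t=2^g(y_i/\rho+1)+\theta/Q\in[0,2^{g+2})$ and $k_i=\lfloor t\rfloor$. Then $|\xi_i-y_i/\rho|\le2^{-g}$, and $\rho t$ is linear in $y_i$ and $\rho$. As $\theta$ is not bad, the fractional part of $t$ is less than $1-1/Q$. Suppose that $t\in[0,2^{h+1})$ with $h\ge0$. Then either $t\ge2^h$ or $t<2^h-1/Q$, so the digit $\beta$ of weight $2^h$ is given by
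\[
\rho\beta=\min\left\{\rho,\ \big(Q\rho t-(2^hQ-1)\rho\big)^+\right\}.
\]
Subtracting $2^h\rho\beta$ from $\rho t$ preserves the fractional part of $t$. We do this for $h=g+1,\dots,0$.
\end{proof}

The next proposition assembles these lemmas. Its cascade is correct for every $z$, including the points on the boundaries of the pieces.

\begin{proposition}\label{pr:casc}
The map $P_K$ is computed on all of $\R^m$ by a cascade of polynomial size.
\end{proposition}
\begin{proof}
Fix a shift $\theta$. A \emph{round} is the following cascade. Its input is the remainder $y$ of a state and the indicators of $F$ and $Z$ multiplied by $\rho=\|y\|_\infty$.
\begin{enumerate}
\item By Lemma~\ref{le:read} and Remark~\ref{re:bits}, it obtains $\xi$, runs the algorithm of Lemma~\ref{le:sel} and stores the new state $(F',J',Z')$ at scale $\rho$.
\item By Lemma~\ref{le:sub} with $\sigma=m\chi\rho$, it computes the \emph{increment} $\Pi_{F'}y$ and the vector $y'=\Pi_{F'\cup J'}y-\Pi_{F'}y$.
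\item It computes $\rho'=\|y'\|_\infty\le m\rho$ and, for each bit $\beta$ of the indicators of $F'$ and $Z'$, the number $\rho'\beta=\min\{\rho',m\rho\beta\}$.
\end{enumerate}
This description is correct whenever $y\ne0$ and $\theta$ is not bad for $y$. For $F\subset X\subset F\cup J$ we have $\Pi_Xz=\Pi_Fz+\Pi_Xy$. Hence $y'$ is the remainder of the new state, and the increment is $\Pi_{F'}z-\Pi_Fz$. If $y=0$, the whole input of the round is zero, and so is its output.

Let $f_\theta(z)$ be the sum of the increments of $n$ consecutive rounds. They start from the valid state with $F=Z=\emptyset$, whose remainder is a fixed linear function of $z$. Suppose that $\theta$ is not bad for any nonzero remainder met on the way. By Lemma~\ref{le:sel} the states stay valid, and $J$ shrinks until the remainder is zero. This happens after at most $n$ rounds, since $J=\emptyset$ implies $y=0$. The later increments vanish, and Lemma~\ref{le:red} gives $f_\theta(z)=P_K(z)$.

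We will choose a list of shifts, of odd length $O(m^2)$, such that for every $z$ more than half of them give $f_\theta(z)=P_K(z)$. The componentwise median of the $f_\theta(z)$ is then $P_K(z)$. It is obtained by sorting with polynomially many maxima and minima, so this will finish the proof.

Suppose first that $A$ is nonsingular. Take $Q=2m^2+1$ and list all the shifts. Fix $z$. By Lemma~\ref{le:sel}, until a bad shift interferes, every state met is valid and has $J=\{i:|u_i|\le t\}$ for some $t$. There are at most $m$ nonempty sets of this form, and they do not depend on $\theta$. So at most $m^2$ shifts fail, as required.

For general $A$, choose $2m+1$ shifts independently and uniformly. Let $\Theta(z)$ be the set of shifts that are bad for the nonzero remainder at $z$ of at least one of the $3^n$ states. Then $|\Theta(z)|\le3^nm$. For every state, with remainder $y$, consider the following linear forms in $z$:
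\[
2^gQ\,y_i-h\,y_j,\qquad 1\le i,j\le m,\quad h\in\mathbb Z,\quad |h|\le2^gQ .
\]
Their signs for $h=0$ and $h=\pm2^gQ$ determine the signs of the $y_i$ and an index $j$ with $|y_j|=\|y\|_\infty$. Their signs for all $h$ then determine the integer parts in \eqref{eq:bad}. By Lemma~\ref{le:facts}(iii), there are at most $(3^{n+2}m^22^gQ)^m$ different sets $\Theta(z)$. The probability that one of them contains $m+1$ entries of the list is therefore at most
\[
(3^{n+2}m^22^gQ)^m\;2^{2m+1}\left(\frac{3^nm}{Q}\right)^{m+1}=\frac{Q_0}{Q},
\]
where $Q_0$ does not depend on $Q$ and $\log Q_0$ is polynomial. Let $Q$ be the least power of two with $Q\ge2^mQ_0$. Then the list has the required property with probability at least $1-2^{-m}$.
\end{proof}

\section{Semi-smooth Newton method on the lifted cone}

We can now solve Problem~\ref{prob} for the projection onto any polyhedral cone, given by generators or by inequalities.

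\begin{theorem}\label{th:lift}
There is an absolute constant $c$ with the following property. Let $A$ be a nonzero real $m\times n$ matrix, $K=A\R^n_+$ and $b\in(0,1/3]$. Then $P_K$ and $P_{K^\circ}$ have $b$-liftings of dimension
\[
N\le\big(m+n+\log\chi(A)+\log(1/b)\big)^c .
\]
If $A$ and $b$ are rational, then rational data of $b$-liftings can be computed in time polynomial in the encoding length of $A$ and $b$. The algorithm is deterministic if $A$ is nonsingular. Otherwise it is randomized, and with probability at least $1-2^{-m}$ its output is correct for all $z\in\R^m$ simultaneously.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{pr:casc} with $\chi=\lceil2mn\chi(A)\rceil$. The same cascade, with a different output, computes $P_{K^\circ}(z)=z-P_K(z)$. Proposition~\ref{pr:cone} gives the first assertion.

For rational input, take $\chi$ from the explicit bound on $\chi(A)$ in Section 2. The Boolean circuits are constructed in polynomial time by Lemma~\ref{le:facts}(ii). All other coefficients were given explicitly, and they are rational numbers of polynomial length. Joining the cascades requires only sums and products of polynomially many rational matrices. The number $\epsilon$ in Proposition~\ref{pr:cone} can then be taken of polynomial length, and the data are $\hat B$, $H$ and the output matrix. Randomness is used only for the shifts in the last paragraph of the proof of Proposition~\ref{pr:casc}.
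\end{proof}

The next theorem shows that the method of \cite{FN} projects exactly onto every polyhedral cone. Its finite termination argument is of a known type; compare \cite{RR}.

\begin{theorem}\label{th:newton}
Let $K$ be a polyhedral cone and let $\hat A,C,E$ be the $b$-lifting of $P_K$ given by Theorem~\ref{th:lift}. For every $z\in\R^m$ and every starting point $x^{(0)}\in\R^N$, the semi-smooth Newton sequence \eqref{eq:newton} for the matrix $\hat A$ and the point $Ez$ converges linearly in the maximum norm, with ratio at most $b/(1-b)$. It is constant from step $N+1$ on, and
\[
P_K(z)=C\hat A\,\big(x^{(N+1)}\big)^+ .
\]
\end{theorem}
\begin{proof}
Put $\hat B=\hat A^\top\hat A$ and let $u$ solve \eqref{eq:ne} for $\hat A$ and $Ez$. Subtracting this equation from \eqref{eq:newton} gives
\[
x^{(k+1)}-u=(\hat B-I)\left(u^+-D_ku-D_k(x^{(k+1)}-u)\right).
\]
Put $d_k=\|u^+-D_ku\|_\infty$. If the component $i$ of $u^+-D_ku$ is nonzero, then it equals $|u_i|$, and either $u_i>0\ge x^{(k)}_i$ or $u_i<0<x^{(k)}_i$. Hence $d_k\le\|x^{(k)}-u\|_\infty$ for all $k$. As $\nu(\hat B-I)<b$, we obtain
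\[
d_{k+1}\le\|x^{(k+1)}-u\|_\infty\le\frac b{1-b}\,d_k\le\frac b{1-b}\,\|x^{(k)}-u\|_\infty .
\]
The numbers $d_k$ belong to $\{0,|u_1|,\dots,|u_N|\}$ and decrease strictly while they are positive. So $d_k=0$ and $x^{(k+1)}=u$ for $k\ge N$. Lemma~\ref{le:fn} completes the proof.
\end{proof}

\begin{remark}
The lifting serves other methods as well. Picard's iteration $x\mapsto\hat A^\top Ez-(\hat B-I)x^+$ of \cite{Picard} contracts with ratio $b$. For the vector $\mathbf 1$ of ones we have $(\hat B_{SS})^{-1}\mathbf 1>0$ for all $S$, which is the condition of \cite{PC} for parametric pivoting to need only a linear number of pivots. The hypothesis of the linear bound for Bard's rule in \cite{CX} also holds.
\end{remark}

Symmetry of the original problem is not essential. The next corollary treats the absolute value equations of Mangasarian \cite{Man} in the whole range $\|M\|<1$.

\begin{corollary}
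Let $M$ be a real $m\times m$ matrix with $\|M\|\le\tau<1$, and let $x(q)$ be the unique solution of $x-M|x|=q$. Then $q\mapsto x(q)$ has a $b$-lifting of dimension polynomial in $m$, $\log(1/(1-\tau))$ and $\log(1/b)$.
\end{corollary}
\begin{proof}
On $\R^{2m}_+$ the function $\|v-w-M(v+w)-q\|^2+2(1-\tau)\lng v,w\rng$ is nonnegative and vanishes only at $(x(q)^+,x(q)^-)$. With $a=v+w$, $d=v-w$ and $r=d-Ma$, its quadratic part is
\[
\Psi=\|r\|^2+\tfrac12(1-\tau)\left(\|a\|^2-\|d\|^2\right).
\]
By convexity, $\|d\|^2\le(\|r\|+\tau\|a\|)^2\le\|r\|^2/(1-\tau)+\tau\|a\|^2$. Hence $2\Psi\ge\|r\|^2+(1-\tau)^2\|a\|^2$. Also $2\|(v,w)\|^2=\|a\|^2+\|d\|^2\le2\|r\|^2+3\|a\|^2$ and $\|r\|^2\le4\|(v,w)\|^2$. Therefore, on all of $\R^{2m}$,
\[
\tfrac13(1-\tau)^2\|(v,w)\|^2\le\Psi\le5\|(v,w)\|^2 .
\]
So $\Psi=\|A(v,w)\|^2$ for a nonsingular $A$ with $\chi(A)\le4/(1-\tau)$. Completing the square as in Proposition~\ref{pr:cone}, we see that $x(q)$ is a linear image of the projection onto $A\R^{2m}_+$ of a linear function of $q$. Now apply Theorem~\ref{th:lift}.
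\end{proof}

\section{Limits of lifting}

If the projection onto a closed convex cone has a lifting, then the cone is a finite union of polyhedral cones, and hence polyhedral. So Theorem~\ref{th:lift} covers all the cones for which Problem~\ref{prob} is solvable. The next proposition shows that the dimension has to grow.

\begin{proposition}\label{pr:same}
Let $K\subset\R^m$ and $\hat K\subset\R^N$ be simplicial, $N\le m$, and $P_K(z)=CP_{\hat K}(Ez)$ for all $z$. Then $N=m$ and, after renumbering, the lines spanned by the edges of $\hat K$ make the same angles as those of $K$.
\end{proposition}
\begin{proof}
Since $P_K$ is the identity on the interior of $K$, both $C$ and $E$ have rank $m$. So $N=m$ and both are invertible. By Theorem~\ref{th:mor}, the linear maps that agree with $P_K$ on an open set are exactly the projectors $\Pi_S$, and the same holds for $\hat K$. Hence $X\mapsto CXE$ is a rank preserving bijection between the two families of projectors. Rank $m$ gives $CE=I$, so this bijection preserves traces of products. For the projectors onto two edges, the trace of the product is the squared cosine of their angle.
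\end{proof}

The generating isotone projection cones are the simplicial cones whose polar is generated by vectors with pairwise nonpositive scalar products \cite{IN}. In dimension $N$ one can project onto them in at most $N$ steps \cite{NN}. Nevertheless, they cannot replace the nearly orthogonal cones in Theorem~\ref{th:lift}.

\begin{proposition}\label{pr:iso}
For every even $m\ge6$ there is a simplicial cone $K=A\R^m_+$ with $\|A^\top A-I\|<1/3$ and the following property. If $P_K(z)=CP_{\hat K}(Ez)$ for all $z$, where $\hat K\subset\R^N$ is a generating isotone projection cone or the polar of one, then $N\ge2^{m/2-3}$.
\end{proposition}
\begin{proof}
Write $m=2k+4$. Define $f(t,\sigma)=t_k$, where $t_0=t$ and $t_{j+1}=|2t_j-\sigma|$. This is a cascade of size $k$, and $f(\cdot,1)$ has $2^k-1$ points of nondifferentiability in $(0,1)$. Let $K\subset\R^m$ be the cone that Proposition~\ref{pr:cone} gives for $f$ and $b=1/3$. Then $P_{\hat K}$ has at least $2^k-1$ such points along some line. It suffices to show that it has at most $2N$.

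By Theorem~\ref{th:mor} we may pass to the polar cone. So assume that $\hat K=\hat A\R^N_+$, where $B=\hat A^\top\hat A$ has nonpositive off-diagonal entries. Then $(B_{SS})^{-1}\ge0$ entrywise for all $S$ \cite[Section 3.11]{CPS}. By Lemma~\ref{le:fn}, the projection along the line is $\hat Av(t)$, where
\[
v\ge0,\qquad Bv\ge q,\qquad \lng v,Bv-q\rng=0,
\]
and $q$ is affine in $t$. For every $S$ we get $B_{SS}v_S\ge q_S$, hence $v_S\ge(B_{SS})^{-1}q_S$, with equality when $S$ is the support of $v$. Thus each $v_i$ is a nonnegative maximum of affine functions of $t$, and its zero set is an interval or empty. So the support of $v$ changes at no more than $2N$ values of $t$, and $v$ is affine between them.
\end{proof}

\section{Conclusions}

We have shown that the projection onto any polyhedral cone is, up to fixed linear maps, the projection onto a simplicial cone as close to an orthant as one wishes, and that the condition number enters the required dimension only through its logarithm. In this sense the hypothesis of \cite{FN} involves no loss of generality, and the semi-smooth Newton method reaches all polyhedral cones in polynomially many steps. The price is a large polynomial dimension and an output matrix $C$ whose norm may be exponentially large.

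We do not know whether $N$ can be bounded by a polynomial in $m$ and $n$ alone for fixed $b$. By Theorem~\ref{th:newton}, such a bound would allow one to project, after preprocessing the cone, with a number of arithmetic operations polynomial in $m$ and $n$. Another open problem is to find liftings of nearly linear dimension for the structured cones that occur in applications.

\end{document}
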